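# The Number of Extreme Threshold Inequalities of a Half-Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functionals separating a half-space over $\{0,1,\ldots,k-1\}^n$ from its complement form a polyhedral cone. Shevchenko and Zolotykh asked for a bound on the number $\mu$ of its extreme rays with positive margin. We show that the largest value of $\mu$ is $(\log k)^{n-2+o(1)}$ for fixed $n\ge3$, and $(nk)^{(1+o(1))n}$ when $n\to\infty$ and $\log k=o(n)$. In the second range the same formula gives the largest number of facets of a bounded knapsack polytope. We also determine the teaching dimension of half-spaces within a factor $2^{O(n)}$ for all $n\geq 3$ and $k\ge 2$.

## 1 Introduction

Let $c$ be a half-space over the grid $\{0,1,\ldots,k-1\}^n$. Shevchenko and Zolotykh [16] studied the learning of $c$ through its cone $K(c)$ of separating functionals. They showed that the minimum teaching set of $c$ is a union of $\mu$ pieces, one for each extreme ray of $K(c)$ with positive margin, and that each piece lies in two parallel hyperplanes. They had examples with $\mu=2,3$ and posed the problem of estimating $\mu$ from above.

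Let $\mu(n,k)$ be the largest value of $\mu$. For fixed $n$, the teaching dimension bound of Chirkov and Zolotykh [5] and the Upper Bound Theorem [12] give $\mu(n,k)=O(\log^{(n-2)\lfloor (n+1)/2\rfloor}k)$. We know of no earlier lower bound that grows with $n$ or $k$.

The main results are Theorems 10 and 13, which find the exponent of $\mu(n,k)$ in fixed and in growing dimension. For fixed $n\ge3$ and every $\varepsilon>0$,
$$\mu(n,k)=\Omega(\log^{n-2}k),\qquad \mu(n,k)=O(\log^{n-2+\varepsilon}k).$$
If $n\to\infty$ and $\log k=o(n)$, then
$$\mu(n,k)=(nk)^{(1+o(1))n}.$$
So the dependence on $k$ is polylogarithmic in fixed dimension, but it is a power of $k$ as long as $k$ is subexponential in $n$.

The second construction also gives knapsack polytopes with $(nk)^{(1-o(1))n}$ facets (Corollary 14). Up to the $o(1)$, no polytope with vertices in the grid has more. In particular, the convex hull of the $0/1$ solutions of a single linear inequality can have $n^n2^{-O(n)}$ facets.

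A small $\mu$ would have placed every minimum teaching set in few hyperplanes. That conclusion holds nevertheless: $O(n^2)$ parallel hyperplanes suffice (Theorem 7). With its help we show that the teaching dimension is $(\Theta(\log k))^{n-2}$ with absolute constants (Theorem 8). In the bounds of [16, 5] the ratio of the two constants is superexponential in $n$.

Sect. 7 discusses earlier work, the sources of the methods, and what remains open.

## 2 Preliminaries

Logarithms are binary and $k\ge2$. Put $E_k=\{0,1,\ldots,k-1\}$ and $M=E_k^n$. We write $\operatorname{Conv}$ and $\operatorname{Aff}$ for convex and affine hulls.

A *half-space* over a finite set $X\subset\mathbb R^n$ is a set $c=\{x\in X\mid ax\le a_0\}$, and $ax\le a_0$ is a *threshold inequality* for it. The class of half-spaces over $M$ is $\mathrm{HS}_k^n$. A point $z\in M$ is *essential* for $c\in\mathrm{HS}_k^n$ if changing the label of $z$ alone gives another half-space. The essential points form the unique minimum teaching set $T(c)$ [16]. The *teaching dimension* $\mathrm{TD}(\mathrm{HS}_k^n)$ is the maximum of $|T(c)|$.

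The cone $K(c)\subset\mathbb R^{n+2}$ consists of the solutions $(a_0,a,a_{n+1})$ of
$$ax\le a_0\ \ (x\in c),\qquad ax\ge a_0+a_{n+1}\ \ (x\in M\setminus c),\qquad a_{n+1}\ge0. \tag{1}$$
We use the following facts from [16, Sects. 3 and 4].

- The cone $K(c)$ is pointed and has dimension $n+2$. It does not change if the inequalities with $x\notin T(c)$ are dropped from (1).
- Every point of $T(c)$ is a vertex of $\operatorname{Conv}c$ or of $\operatorname{Conv}(M\setminus c)$.
- If $ax\le a_0$ is a threshold inequality for $c$, then $T(c)$ contains all vertices of $\operatorname{Conv}\{x\in M\mid ax=a_0\}$.

Let $s(c)$ be the number of extreme rays of $K(c)$, and let $\mu(c)$ be the number of those with $a_{n+1}>0$. Their maxima over $\mathrm{HS}_k^n$ are $s(n,k)$ and $\mu(n,k)$.

For a half-space $c$ over any finite $X$, a *separator* is an affine function $f$ on $\operatorname{Aff}X$ with $f\le0$ on $c$ and $f\ge1$ on $X\setminus c$. A point is *tight* if its inequality holds with equality. The separators form a pointed polyhedron. Its vertices, the *extreme separators*, are those whose tight points affinely span $\operatorname{Aff}X$. For $X=M$ there are exactly $\mu(c)$ of them.

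We need two standard results from the geometry of numbers. The *lattice width* of a convex body $Z$ is the minimum of $\max_Z ux-\min_Z ux$ over nonzero integer vectors $u$.

*Flatness theorem* [10]. There is an integer $\omega=\omega(n)=O(n^2)$ such that every convex body in $\mathbb R^n$ of lattice width at least $\omega$ has an integer point in its interior.

*Reduced bases.* There is $C_0=C_0(N)$ such that every lattice of rank at most $N$ in a normed space has a basis $b_1,b_2,\ldots$ with
$$\Big\|\sum_i\xi_ib_i\Big\|\ge C_0^{-1}\max_i|\xi_i|\,\|b_i\|\quad\text{for all real }\xi_i. \tag{2}$$
To obtain it, replace the norm by a Euclidean one within a factor $\sqrt N$ and take a basis of bounded orthogonality defect [14, Sect. 6.2]. We call such a basis *reduced* and order it by nondecreasing norm.

A subspace is *rational* if it is spanned by integer vectors.

## 3 Auxiliary Results

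Both lower bounds for $\mu$ are obtained from sections of the grid.

**Lemma 1.** *Let $X$ be the set of solutions in $M$ of a system of linear equations with integer coefficients. Let $c'$ be a half-space over $X$ with $F$ extreme separators. Then there is $c\in\mathrm{HS}_k^n$ such that $\mu(c)\ge F$ and $\operatorname{Conv}(X\setminus c')$ is a face of $\operatorname{Conv}(M\setminus c)$.*

*Proof.* Adding the equations with rapidly increasing multipliers gives one integer affine function $u$ with $X=\{x\in M\mid u(x)=0\}$. Put $c=c'\cup\{x\in M\mid u(x)<0\}$. If $f$ is a separator of $c'$, extended affinely to $\mathbb R^n$, then $f+\lambda u$ is a separator of $c$ for large $\lambda$.

Let $f$ be extreme. The separators of $c$ that restrict to $f$ are exactly those for which all tight points of $f$ are tight. They form a nonempty face of a pointed polyhedron, so one of them is a vertex. Different $f$ give different vertices. Finally, $u\ge0$ on $M\setminus c$, with equality exactly on $X\setminus c'$. □

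The rest of this section is needed only for the upper bound in Theorem 10.

**Lemma 2.** *Let $S\neq\emptyset$ be the set of integer points of a polytope in $\mathbb R^N$, let $S_e$ be its nonempty residue classes modulo $2$, and let $\pi$ be a linear map. The number of nonempty faces of $\operatorname{Conv}\pi(S)$ is at most $2^{2^N}$ times the number of vertices of the Minkowski sum $\sum_e\operatorname{Conv}\pi(S_e)$.*

*Proof.* Given a face $F$, choose a linear functional $w$ that is injective on $\pi(S)$ and is larger on $\pi(S)\cap F$ than on the rest of $\pi(S)$. Let $y_e$ maximize $w$ over $\pi(S_e)$. Then $\sum_ey_e$ is a vertex of the sum, and it determines all the $y_e$. Let $G$ be the affine hull of those $y_e$ that lie in $F$. It suffices to prove $G=\operatorname{Aff}F$.

If this fails, let $y$ maximize $w$ over $(\pi(S)\cap F)\setminus G$, say $y\in\pi(S_e)$. Since $wy_e\ge wy$, we have $y_e\in F$. Hence $y_e\in G$ and $wy_e>wy$. The point $(y+y_e)/2$ then belongs to $(\pi(S)\cap F)\setminus G$, contrary to the choice of $y$. □

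**Lemma 3.** *Let $\sigma$ be an affine function on $\mathbb R^q$ and let $E\ge1$. The integer points of $[-E,E]^q$ can be split into at most $q+1$ parts so that $|\sigma(\xi)|\le(q+2)!\,E^{q+1}|\sigma(\xi')|$ whenever $\xi,\xi'$ are in the same part.*

*Proof.* List the points by nondecreasing $|\sigma|$. Start a new part whenever $(1,\xi)$ is outside the linear span of its predecessors. Each $(1,\xi)$ is a combination of the first vectors of its own part and of the earlier parts. By Cramer's rule the coefficients are at most $(q+1)!\,E^{q+1}$ in absolute value. At each of these first points, $|\sigma|\le|\sigma(\xi')|$. □

Let $Q\subset\mathbb R^N$ be a polytope given by inequalities $\sigma_j(z)=\beta_j-a_jz\ge0$. Let $x$ be the unique maximizer of a linear functional $w$ over $Q\cap\mathbb Z^N$, and suppose that all $\sigma_j(x)>0$. For a rational subspace $V\ne0$ put
$$\operatorname{Cap}(x,V)=\{z\in Q\cap(x+V)\mid wz\ge wx\},$$
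$$\rho_j=\max_{\operatorname{Cap}(x,V)}\sigma_j,\qquad \|y\|_{x,V}=\max_j\frac{|a_jy|}{\rho_j}\quad(y\in V).$$
In this norm $\operatorname{Cap}(x,V)$ has diameter at most $1$.

**Lemma 4.** *Every basis of $V\cap\mathbb Z^N$ contains a vector $b$ with $\|b\|_{x,V}\ge(N+2)^{-3}$.*

*Proof.* The cap has dimension $m=\dim V$. At its centroid $z_0$, any affine function that is nonnegative on the cap takes at least $1/(m+1)$ of its maximum. Let $\delta$ be the maximum of $wz-wx$ on the cap.

If $\|y\|\le1/(m+1)$, then $z_0\pm y\in Q$, and so $|wy|\le\delta$. Hence $\|y\|\le(m+1)^{-2}$ implies $|wy|\le\delta/(m+1)$ and $z_0+y\in\operatorname{Cap}(x,V)$. If all basis vectors were shorter than $(N+2)^{-3}$, rounding $z_0-x$ in this basis would give two integer points $z$ and $z+b_1$ in the cap. But its only integer point is $x$. □

A *box of height $h$ modulo* a rational subspace $V$ is a set
$$\Big\{z_0+\sum_{t=1}^q\xi_tz_t\ \Big|\ \xi\in\mathbb Z^q,\ |\xi_t|\le2^h\Big\}+(V\cap\mathbb Z^N), \tag{3}$$
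where all $z_t\in\mathbb Z^N$ and $z_1,\ldots,z_q$ give a basis of $\mathbb Z^N/(V\cap\mathbb Z^N)$. For $V=0$ we simply say *box of height $h$*.

**Lemma 5.** *For all $N,l$ there are $C,J\geq 1$ with the following property. Let $P\subset\mathbb R^N$ be a polytope given by $l$ inequalities, and let $\mathcal L$ be a space of linear functionals of dimension at most $p+1$, where $p\ge0$. Let $X$ be the set of points that are the unique maximizer over $P\cap\mathbb Z^N$ of some member of $\mathcal L$. Let $R_0=1$, $R_i\ge4R_{i-1}$ $(i=1,\ldots,J)$, and let $B$ be a box of height $H\ge CR_J$. Then $X\cap B=X_1\cup\dots\cup X_J$, where $X_i$ is covered by at most $(CR_{i-1})^CR_i^{\,p}$ boxes of height $CH/R_i$.*

*Proof.* Implied constants depend only on $N$ and $l$. After a unimodular affine change of variables, $B=[-2^H,2^H]^N\cap\mathbb Z^N$. Each inequality of $P$ is equivalent on $B$ to one with integer coefficients of absolute value $2^{O(H)}$; this is Cramer's rule applied to an extreme separator. Add the $2N$ integer inequalities of $B$, and replace every inequality $az\le\beta$ by $2az\le2\beta+1$. We obtain a polytope $Q$ with $Q\cap\mathbb Z^N=P\cap B$ and
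$$\sigma_j\ge1\ \text{ on }Q\cap\mathbb Z^N,\qquad \sigma_j\le\Delta=2^{O(H)}\ \text{ on }Q.$$
For each $x\in X\cap B$ fix $w_x\in\mathcal L$ whose unique maximizer is $x$. For each pair $(x,V)$ fix a basis of $V\cap\mathbb Z^N$ that is reduced for $\|\cdot\|_{x,V}$.

*Step 1: choice of a scale.* For a given $x$, form a tree with root $\mathbb R^N$. The children of a node $V\ne0$ are the spans of the proper initial segments of its reduced basis, including the empty segment. The tree has $2^N$ nodes, so at most $N2^N$ norms of basis vectors occur in it. Put $J=N2^N+1$. One of the disjoint intervals $(2^{-H/R_{i-1}},2^{-H/R_i})$ contains none of these norms. Place $x$ in the corresponding $X_i$.

Fix $i$ and write $g=H/R_{i-1}$, $h=H/R_i$, so that $g\ge4h\ge4C$. For $x\in X_i$, every basis vector in the tree is either *short*, of norm at most $2^{-g}$, or *long*, of norm at least $2^{-h}$. Let $V_0=\mathbb R^N$, and let $V_{r+1}$ be spanned by the short basis vectors of $V_r$. By Lemma 4, for large $C$ this chain strictly decreases to $0$. Put $\Lambda_r=V_r\cap\mathbb Z^N$.

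*Step 2: the number of chains.* Take the numbers $\rho_j\in[1,\Delta]$ of the pair $(x,V_r)$. Let $\tau_j$ be the integer power of $2^{g/2}$ in $[2^{-g}\rho_j,2^{-g/2}\rho_j)$. Then
$$V_{r+1}=\operatorname{span}\{y\in\Lambda_r\mid |a_jy|\le\tau_j\text{ for all }j\}.$$
Indeed, the short vectors belong to this set. Its members have norm less than $2^{-g/2}$, whereas by (2) every vector of $\Lambda_r\setminus V_{r+1}$ has norm at least $2^{-h}/C_0\ge2^{-g/2}$. Each $\tau_j$ has $O(R_{i-1})$ possible values. So at most $(2R_{i-1})^{O(1)}$ chains occur. Fix one of them.

*Step 3: classes of functionals.* For each $V_r\neq0$, maximize $w_x$ over the real polytope $Q\cap(x+V_r)$. An optimal basis is a set $I$ of $\dim V_r$ indices such that the $a_j|_{V_r}$ $(j\in I)$ are independent, the equations $\sigma_j=0$ $(j\in I)$ define an optimal vertex $v(x)$, and
$$w_x|_{V_r}=\sum_{j\in I}\lambda_ja_j|_{V_r},\qquad\lambda_j\ge0.$$
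Fix these sets $I$ for all $r$, in $O(1)$ ways. The $\lambda_j$ are now linear forms in $w_x$. For all $r$ fix also the signs of the forms
$$\lambda_j,\qquad 2^{th}\lambda_j-\lambda_{j'}\qquad\big(j,j'\in I;\ t=0,1,\ldots,\lceil h^{-1}\log\Delta\rceil\big).$$
These are $O(R_i)$ linear forms on $\mathcal L$, so they have $O(R_i^{\,p})$ sign patterns. The points $x$ that agree in all these choices form a *class*. It remains to cover a class by $O(1)$ boxes of height $O(h)$.

Fix a class and $r$. Put $\nu_j(x)=\lambda_j/\max_{j'}\lambda_{j'}$. If all $\lambda_j$ vanish, they do so throughout the class, and we put $\nu_j=0$. For $x,x^*$ in the class,
$$\nu_j(x^*)\le2^h\nu_j(x)+1/\Delta. \tag{4}$$
To see this when $\nu_j(x^*)>1/\Delta$, take the least $t\ge 0$ with $2^{th}\nu_j(x^*)\ge1$. The fixed signs give $2^{th}\nu_j(x)\ge1$ as well.

Put $\delta(x)=\sum_{j\in I}\nu_j(x)\sigma_j(x)$. Then $\delta(x)\ge1$ unless $\nu=0$, and
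$$\operatorname{Cap}(x,V_r)=\Big\{z\in Q\cap(x+V_r)\ \Big|\ \sum_{j\in I}\nu_j(x)\sigma_j(z)\le\delta(x)\Big\}. \tag{5}$$

*Step 4: covering a class.* We prove by induction on $r$ that the class is covered by $O(1)$ boxes of height $O(h)$ modulo $V_r$. This is trivial for $r=0$. Consider the members of the class in one such box, written as in (3). The vertex $v(x)$ depends affinely on $\xi$:
$$v(x)=v_0+\sum_t\xi_tv_t,\qquad v_t\in z_t+V_r\quad(t=0,\ldots,q).$$
By Lemma 3, split these members into $O(1)$ parts such that $\sigma_j(v(x))\le2^{O(h)}\sigma_j(v(x'))$ for all $j$ and all $x,x'$ in one part. In a part choose $x^*$ with the largest $\delta(x^*)$.

Let $x$ be in this part. Put $y=x-v(x)\in V_r$ and $z=v(x^*)+\theta y$, where $\theta=2^{-C'h}$ and $C'$ is a large constant. For every $j$,
$$\sigma_j(z)=\sigma_j(v(x^*))+\theta\sigma_j(x)-\theta\sigma_j(v(x))\ge0.$$
For $j\in I$ we have $\sigma_j(z)=\theta\sigma_j(x)$. If $\nu\neq0$, then (4) gives
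$$\sum_{j\in I}\nu_j(x^*)\sigma_j(z)\le\theta\,(2^h\delta(x)+N)\le\delta(x^*).$$
If $\nu=0$, both ends of this chain vanish. By (5), $z\in\operatorname{Cap}(x^*,V_r)$. This cap also contains $v(x^*)$, so $\|y\|_{x^*,V_r}\le1/\theta$. By (2), in the reduced basis of $(x^*,V_r)$ the coordinates of $y$ at the long vectors have absolute value at most $2^{O(h)}$.

Choose $z_t'\in z_t+\Lambda_r$ so that $v_t-z_t'$ has coordinates in $[0,1)$ in this basis. The vector
$$x-z_0'-\sum_t\xi_tz_t'=y+(v_0-z_0')+\sum_t\xi_t(v_t-z_t')$$
belongs to $\Lambda_r$, and its coordinates at the long vectors again have absolute value at most $2^{O(h)}$. The long vectors and $z_1',\ldots,z_q'$ give a basis of $\mathbb Z^N/\Lambda_{r+1}$. So the part lies in a box of height $O(h)$ modulo $V_{r+1}$. The induction has at most $N$ steps. □

**Lemma 6.** *Fix $N,l,d\geq1$ and $\varepsilon>0$. Let $S\subseteq E_k^N$ be the set of integer points of a polytope $P$ given by $l$ inequalities, and let $\pi:\mathbb R^N\to\mathbb R^d$ be linear. Then $\operatorname{Conv}\pi(S)$ has $O(\log^{d-1+\varepsilon}k)$ faces, uniformly in $P$ and $\pi$.*

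*Proof.* We first count vertices. A small perturbation makes $\pi$ injective on $S$ and does not decrease their number. Their preimages then lie in the set $X$ of Lemma 5 with $p=d-1$. Choose $R_1,\ldots,R_J$ successively so large that $R_i\ge\max(4R_{i-1},2C)$ and
$$(CR_{i-1})^CR_i^{\,p}\,(C/R_i)^{p+\varepsilon}\le1/J.$$
For a suitable constant $C''$, a box of height $H\in[1,CR_J]$ contains at most $C''H^{p+\varepsilon}$ points of $X$. For larger $H$ we have $1\le CH/R_i\le H/2$, so Lemma 5 extends this bound by induction to all $H\ge1$. Take $H=\log k$.

The Minkowski sum in Lemma 2 is an affine image in $\mathbb R^d$ of the convex hull of the integer points of $\prod_e\{x\mid e+2x\in P\}$, where $e$ runs over the representatives in $\{0,1\}^N$ of the nonempty classes. The dimension and the number of inequalities of this product are bounded. So the bound for vertices gives the bound for faces. □

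## 4 Location and Size of Teaching Sets

**Theorem 7.** *For every $c\in\mathrm{HS}_k^n$ the set $T(c)$ lies in $O(n^2)$ parallel hyperplanes.*

*Proof.* Put $W=32\omega$. After reflecting coordinates, $c$ has a threshold inequality with nonnegative coefficients. Suppose that $We_i\notin c$ for some unit vector $e_i$. Then $x_i<W$ on $c$. A point $y\in M$ with $W<y_i<k-1$ is the midpoint of $y\pm e_i\in M\setminus c$, so it is not essential. Hence $x_i\in\{0,\ldots,W,k-1\}$ on $T(c)$, and we are done. The same argument applies to $M\setminus c$ at the opposite corner. We may therefore assume that both $\operatorname{Conv}c$ and $\operatorname{Conv}(M\setminus c)$ contain a simplex of lattice width $W$.

Let $f$ be a separator with integer coefficients. Put
$$Z_t=\{x\in[0,k-1]^n\mid |f(x)|\le t\},\qquad A=\min\big(-\min_Mf,\ \max_Mf\big)>0.$$
The body $Z_A$ contains one of the two hulls, so its lattice width is at least $W$. The lattice width of $Z_t$ is at most $2t$. Also, $Z_{t/2}$ contains the image of $Z_t$ under a homothety of ratio $1/2$ centred at a zero of $f$ in the cube. Repeated halving therefore gives $t\le A$ for which the lattice width of $Z_t$ lies in $[W/2,W)$. It suffices to show $T(c)\subseteq Z_t$.

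Let $z\in T(c)$. Take a separator of $c$ and a separator of the half-space differing from $c$ only at $z$. Some convex combination $g$ of them has $g(z)=0$. It satisfies $g\le0$ on $c$ and $g\ge0$ on $M\setminus c$. It is not constant, since $g\ge1$ at the points of $M\setminus c$ other than $z$.

Suppose that $f(z)>t$; the case $f(z)<-t$ is symmetric. Shrink $Z_t$ by the factor $1/2$ towards one of its points with $f=-t$. Shrink the result by $1/2$ again, towards a minimizer or a maximizer of $g$ on it, so that $g$ no longer changes sign. We get a body $Y$ of lattice width at least $4\omega$ on which $-t\le f\le0$. It has an interior integer point, which belongs to $c$. Hence $g\le0$ on $Y$.

The body $(Y+3z)/4$ lies in the cube, has lattice width at least $\omega$, and satisfies $f>0$ and $g\le0$. An interior integer point of it belongs to $M\setminus c$ and has $g<0$. This is a contradiction. □

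**Theorem 8.** *There are absolute constants $C_1,C_2>0$ such that for all $n\ge3$ and $k\ge2$,*
$$(C_1\log k)^{n-2}\le\mathrm{TD}(\mathrm{HS}_k^n)\le(C_2\log k)^{n-2}.$$

*Proof.* The complement of a half-space is a half-space. By Theorem 7, for the upper bound it suffices to show that, for any hyperplane $L$, the polytope $\operatorname{Conv}(c\cap L)$ has at most
$$n^{O(1)}2^n(1+\log k)^{n-2} \tag{6}$$
vertices. At the cost of a factor $2^n$ we count only vertices with all $x_i\le(k-1)/2$. Take an integer threshold inequality and put
$$\sigma_0=1,\qquad\sigma_i=x_i+\tfrac12\ \ (1\le i\le n),\qquad\sigma_{n+1}=a_0-ax+\tfrac12,\qquad\lambda_i=\lfloor\log\sigma_i\rfloor.$$
If two distinct such vertices satisfied $\lambda(y)\le\lambda(x)$ coordinatewise, then $2x-y\in c\cap L$, which is impossible.

For every $n+1$ of the functions $\sigma_i$, fix a nontrivial linear relation among them on $L$. At a vertex, the two terms of largest absolute value in such a relation are within a factor $n$ of each other. So some difference $\lambda_j-\lambda_i$, with $j\ne0,i$, takes one of $O(\log n)$ values determined by the relation and the pair. Apply this first to $\sigma_0,\ldots,\sigma_n$. Apply it again to the $n+1$ functions other than $\sigma_j$, obtaining a pair $i',j'$.

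Fix both pairs and both differences, in $n^{O(1)}$ ways. Then $\lambda$ is a nondecreasing function of its $n-1$ coordinates with indices outside $\{0,j,j'\}$. By incomparability, any $n-2$ of these determine the vertex. We can take them among $\lambda_1,\ldots,\lambda_n$, each of which has at most $1+\log k$ values. This proves (6).

For the lower bound we refine the averaging argument of Veselov (see [17]). Put $d=n-1$. For $y\in E_k^d$ let
$$V(y)=\prod_i(y_i+1),\qquad G(y)=\Big\{y'\in\mathbb Z_{\ge0}^d\ \Big|\ \sum_i\frac{y_i'}{y_i+1}\le d\Big\}.$$
Then $|G(y)|\le e^d\prod_i(1-e^{-1/(y_i+1)})^{-1}\le(2e)^dV(y)$. Since $\sum_y1/V(y)\ge\ln^dk$, there is $V\geq1$ such that at least $V\ln^dk/(1+d\log k)$ points have $V\le V(y)<2V$.

Take a prime $q$ between $4(2e)^dV$ and $8(2e)^dV$, and a uniformly random $\alpha\in E_q^d$. Call $y$ *isolated* if $\alpha y'\not\equiv\alpha y\pmod q$ for all $y'\in G(y)\setminus\{y\}$. Each of our points is isolated with probability at least $1/2$. Fix $\alpha$ for which at least half of them are.

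Write $\alpha y=b+qz$ with $z\in E_k$ and $b\in E_q+qkE_d$. One of these $qd$ values of $b$ is shared by at least
$$\frac{\ln^dk}{16\,d\,(2e)^d(1+d\log k)}\ge(C_1\log k)^{n-2}$$
isolated points. Each corresponding $(y,z)$ is the unique minimizer of $\sum_iy_i'/(y_i+1)$ over $\{(y',z')\in M\mid\alpha y'-qz'=b\}$. It is thus a vertex of the convex hull of this section, and is essential for the half-space $\alpha y'-qz'\le b$. □

## 5 Bounds for the Number of Extreme Rays in Fixed Dimension

The next construction uses algebraic units, as in [2], and the approximation of a lattice by one with cyclic quotient, as in [13].

**Lemma 9.** *For fixed $n\ge3$ we have $\mu(n,k)=\Omega(\log^{n-2}k)$.*

*Proof.* Put $d=n-1$. Let $\Lambda\subset\mathbb R^d$ be the ring of integers of a totally real field of degree $d$, embedded by its $d$ real embeddings. Every nonzero $y\in\Lambda$ has $|y_1\cdots y_d|\ge1$. Let $\Lambda^+$ consist of the points with all coordinates positive. The units in $\Lambda^+$ act on it by coordinatewise multiplication. By Dirichlet's unit theorem, their logarithms form a full lattice in the hyperplane of vectors with zero sum.

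Call a linear form $\varphi$ *admissible* if $\varphi\ge1$ on $\Lambda^+$. The form $\sum y_i$ is an example. Every admissible form has positive coefficients, because there are units in which all coordinates except a prescribed one are arbitrarily small. So near an admissible form only finitely many of the conditions $\varphi(y)\ge1$ matter.

Choose an admissible $\varphi$ for which $\{y\in\Lambda^+\mid\varphi(y)=1\}$ has maximal rank. This rank is $d$. Otherwise take a form $\psi$ that vanishes on this set and has a negative coefficient. For the largest $\theta\ge0$ such that $\varphi+\theta\psi$ is admissible, this form equals $1$ also at a point with $\psi<0$, which increases the rank.

For each unit $\eta\in\Lambda^+$, the form $\varphi_\eta(y)=\varphi(y/\eta)$ is admissible, and these forms are distinct. For large $K$, there are thus $\Omega(\log^{d-1}K)$ admissible forms each of which equals $1$ at $d$ independent points of $\Lambda^+\cap[0,K/(8d)]^d$.

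We now realize this part of $\Lambda$ as a section of $M$. Let $K=k^\gamma$, where $\gamma>0$ is a small constant and $k$ is large. We use the maximum norm and its operator norm. Put $N_1=\lceil K^{d+2}\rceil$. Rounding $N_1$ times a fixed basis of $\Lambda$ gives an integer lattice $N_1g_1\Lambda$ with $\|g_1-I\|=O(K^{-d-2})$. Let $B_1$ be its upper triangular Hermite basis matrix; then $\|B_1^{-1}\|\le K^{O(1)}$. Put
$$N_2=\lceil(k-1)/(KN_1)\rceil,\qquad B=N_2B_1+U,$$
where $U$ has ones just below the diagonal and zeros elsewhere. Since $B=N_2(I+UB_1^{-1}/N_2)B_1$, for small $\gamma$ we have
$$B\mathbb Z^d=\tau g\Lambda,\qquad\|g-I\|\le K^{-d-1},\qquad\frac{k-1}K\le\tau=N_1N_2\le\frac{2(k-1)}K.$$
Deleting the first row and the last column of $B$ leaves a matrix of determinant $1$. So $\mathbb Z^d/B\mathbb Z^d$ is cyclic, and $B\mathbb Z^d=\{y\in\mathbb Z^d\mid\alpha y\equiv0\pmod q\}$ for some integers $0\le\alpha_i<q$. Put
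$$X=\{(y,z)\in E_k^d\times E_k\mid\alpha y=qz\}.$$

If $0\ne v\in\Lambda$ and $\|v\|\le2K$, then every $|v_i|\ge(2K)^{1-d}>\|gv-v\|$. So $v$ and $gv$ have the same signs. It follows that every nonzero point of $X$ has $y=\tau gv$ with $v\in\Lambda^+$. Conversely, if $v\in\Lambda^+$ and $\|v\|\le K/(8d)$, then $y=\tau gv$ lies in $[0,(k-1)/d]^d$, and hence $(y,\alpha y/q)\in X$.

Each of our forms therefore gives an extreme separator $\varphi_\eta(g^{-1}y/\tau)$ of the half-space $\{0\}$ over $X$. Apply Lemma 1. □

**Theorem 10.** *For every $n\ge3$ and $\varepsilon>0$ there are $C_n,C_{n,\varepsilon}>0$ such that for all $k\ge2$,*
$$C_n\log^{n-2}k\le\mu(n,k)\le s(n,k)\le C_{n,\varepsilon}\log^{n-2+\varepsilon}k.$$
*For $n=3$ both quantities are $\Theta(\log k)$.*

*Proof.* The lower bound is Lemma 9. For the upper bound, let $X_1,\ldots,X_r$ be the nonempty intersections of $c$ and of $M\setminus c$ with the hyperplanes of Theorem 7. Here $r=O(n^2)$, and each $X_i$ is the set of integer points of a polytope with at most $2n+3$ inequalities. Put
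$$Z=\sum_{X_i\subseteq c}\operatorname{Conv}X_i+\sum_{X_i\subseteq M\setminus c}\operatorname{Conv}(-X_i).$$
The hyperplanes are parallel, so $\dim Z\le n-1$. Lemma 6, applied to $X_1\times\dots\times X_r$, shows that $Z$ has $O(\log^{n-2+\varepsilon}k)$ faces.

The cone $K(c)$ is described by $a_{n+1}\ge0$ and the inequalities (1) with $x\in\bigcup X_i$. An extreme ray $(a_0,a,a_{n+1})$ is determined by which of these are equalities. In each $X_i$, equality holds either nowhere or exactly at the maximizers of $a$ (at the minimizers, if $X_i\subseteq M\setminus c$). All these sets of maximizers and minimizers are determined by the face of $Z$ on which $a$ is maximal. Thus $s(c)$ is at most $2^{r+1}$ times the number of faces of $Z$.

For $n=3$ the sum $Z$ is planar, so it has at most as many vertices as its summands together. By (6) this number is $O(\log k)$. □

## 6 Bounds for the Number of Extreme Rays in Growing Dimension

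Let $W\subset E_k^m\times\mathbb Z^N$ be finite, with points written as $(x,w)$. A *lower facet* of $W$ is an affine function $\ell$ on $\mathbb R^m$ such that $w_1\ge\ell(x)$ on $W$, and the $x$-parts of the points with equality affinely span $\mathbb R^m$.

The variables $w_2,\ldots,w_N$ are auxiliary. In general, a facet of a projection lifts only to a face of higher codimension. The next lemma avoids this loss by adding points at which the auxiliary variables move freely.

**Lemma 11.** *Let $W$ be the set of solutions in $E_k^m\times\mathbb Z^N$ of $q$ affine inequalities $L_i(x,w)\ge0$ with integer coefficients. Let $\Gamma\ge\max(m,N,k)$ bound the absolute values of all coefficients, constant terms and coordinates of solutions. Suppose that $W$ has $F\ge2$ lower facets. If*
$$n\ge m+2+4(N+q+3)\lceil\log_k(8\Gamma^3)\rceil,$$
*then there is $c\in\mathrm{HS}_k^n$ such that $\mu(c)\ge F$ and $\operatorname{Conv}(M\setminus c)$ has at least $F$ facets.*

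*Proof.* Put $D=\lceil\log_k(8\Gamma^3)\rceil$. A *register* consists of $4D$ variables $v_{ij}\in E_k$ and has the value
$$\sum_{i=0}^{D-1}k^i(v_{i1}+v_{i2}+v_{i3}+v_{i4}).$$
It can take every integer value in $[0,4(k^D-1)]$. Call a value *central* if it equals $\sum k^it_i$ with integers $k\le t_i\le2k-1$.

The representations of a central value affinely span the whole hyperplane of that value in $\mathbb R^{4D}$. Indeed, $0<t_i<4(k-1)$, so the splittings of $t_i$ into four digits span an affine space of dimension $3$. The replacements $(t_i,t_{i+1})\mapsto(t_i-k,t_{i+1}+1)$ supply the remaining $D-1$ directions.

The central values are $k^D$ consecutive integers. Choose $B$ so that all integers within $3\Gamma^3$ of $B$ are central. Note that $|L_i(x,w)|\le3\Gamma^3$ whenever $x\in E_k^m$ and all $|w_j|\le\Gamma$.

Introduce $e,e'\in E_k$ with $e+e'=1$, and consider the inequalities
$$L_i(x,w)+B(1-e)\ge0\qquad(i=1,\ldots,q), \tag{7}$$
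$$Be-\sum_jx_j\ge0,\qquad Be-w_1\ge0,\qquad Be+w_1+1\ge0. \tag{8}$$
Represent each $w_j+B$ by a register. Equate each left-hand side in (7) and (8) to the value of a further register, and set any unused variables to zero. These equations define an affine space $\mathcal A\subset\mathbb R^n$. Let $X=\mathcal A\cap M$, and let $\pi$ be the affine map from $\mathcal A$ onto the space of $(x,e,w)$.

The points of $\pi(X)$ with $e=1$ are exactly those with $(x,w)\in W$. At them the registers of $w$ and of (8) have central values. The points with $e=0$ have $x=0$ and $w_1\in\{0,-1\}$. All such points with $w_2,\ldots,w_N\in\{0,1\}$ belong to $\pi(X)$, and at these the registers of (7) have central values.

Let $c'$ be the subset of $X$ where $e=0$ and $w_1=-1$. For each lower facet $\ell(x)=\alpha x+\beta$, the function
$$f=1+w_1-\alpha x-\beta e$$
vanishes on $c'$ and is at least $1$ on $X\setminus c'$. Let $Y$ be the subset of $X$ where $f=1$. We claim that $\operatorname{Aff}Y$ is a hyperplane of $\mathcal A$.

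The set $\pi(Y)$ contains the origin, the unit vectors of $w_2,\ldots,w_N$, and $m+1$ points with $e=1$ and affinely independent $x$-parts. So it spans the hyperplane $f=1$ in the space of $(x,e,w)$. The fibres of $\pi$ are obtained by changing the registers while keeping their values. Each register has a central value at some point of $Y$, and changing its representation there keeps the point in $Y$. Hence $\operatorname{Aff}Y$ contains all fibre directions, which proves the claim.

Together with a point of $c'$, the set $Y$ spans $\mathcal A$. Thus $f$ is an extreme separator, and distinct lower facets give distinct separators. Since $F\ge2$, the set $X\setminus c'$ also spans $\mathcal A$, and the sets $Y$ span distinct facets of its convex hull. Apply Lemma 1, noting that a polytope has at least as many facets as any of its faces. □

**Lemma 12.** *Let $d\ge2$, $r\ge2$ and $m=rd$. There is a system as in Lemma 11, with $N+q=O(d\log(mk))$ and $\Gamma=(mk)^{O(1)}$, that has at least*
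$$(r!)^d\,(k-1)^{r(d-2)} \tag{9}$$
*lower facets. The implied constants are absolute.*

*Proof.* Put $\kappa=k-1$ and $A=dk^2$. Regard $x$ as a table $(x_{ij})$ with rows $i=0,\ldots,r-1$, columns $j=1,\ldots,d$, and column sums $S_j$. Introduce integers $t,z,y_3,\ldots,y_d$ and require
$$0\le z\le1,\qquad0\le y_j\le\kappa z,$$
$$S_1=\kappa t,\qquad S_2=\kappa t+z,\qquad S_j=\kappa t+y_j\quad(j\ge3),$$
$$w_1=\sum_{j\ge3}y_j^2-A\Big(d\kappa\,t(t-1)+2t\big(z+\sum_{j\ge3}y_j\big)\Big).$$

The last equation is linear apart from $d-1$ products, namely the $y_j^2$ and $t\cdot(d\kappa t+2z+2\sum y_j)$. All their factors lie in $[0,U]$ for some $U=(mk)^{O(1)}$. To express a product $uv$, write $u=\sum2^ib_i$ with $b_i\in\{0,1\}$, and impose
$$0\le v_i\le Ub_i,\qquad0\le v-v_i\le U(1-b_i).$$
Then $uv=\sum2^iv_i$. This takes $O(\log U)$ variables and inequalities, so the system has the stated size.

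Choose permutations $\pi_1,\ldots,\pi_d$ of the row indices, and numbers $p_{ij}\in\{0,\ldots,k-2\}$ for all $i$ and all $j\ge3$. Put
$$\varepsilon_{ij}=-(2p_{ij}+1)\ \ (j\ge3),\qquad\varepsilon_{i2}=\sum_{j\ge3}p_{ij}(p_{ij}+1),\qquad\varepsilon_{i1}=-\sum_{j\ge2}\varepsilon_{ij},$$
$$\ell(x)=-\sum_{i,j}(2Ai+\varepsilon_{ij})\,x_{\pi_j(i),j}.$$
Since $|\varepsilon_{ij}|<A$, the weights $2Ai+\varepsilon_{ij}$ strictly increase with $i$. Sorting the coefficients in each column therefore recovers all our choices from $\ell$. So we have as many distinct functions $\ell$ as stated in (9). We check that each is a lower facet. By symmetry we may take every $\pi_j$ to be the identity.

For given $t,z,y$, the value $-\ell(x)$ is smallest when each column is filled in order. Then the rows before row $t$ equal $(\kappa,\ldots,\kappa)$, row $t$ equals $(0,z,y_3,\ldots,y_d)$, and the later rows are zero. If $t=r$, then $z=0$, $y=0$, and all rows are full. The full rows contribute $Ad\kappa\,t(t-1)$ to $-\ell(x)$, because $\sum_j\varepsilon_{ij}=0$. Hence for this table $w_1-\ell(x)=0$ if $z=0$, and
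$$w_1-\ell(x)=\sum_{j\ge3}(y_j-p_{tj})(y_j-p_{tj}-1)\ge0\qquad\text{if }z=1.$$
Thus $w_1\ge\ell(x)$ for all solutions.

Equality holds for the zero table. For each $t<r$ it also holds for the tables with full rows before row $t$, zero rows after it, and row $t$ equal to $(\kappa,\ldots,\kappa)$ or to $(0,1,y_3,\ldots,y_d)$ with $y_j\in\{p_{tj},p_{tj}+1\}$. These choices of row $t$ span $\mathbb R^d$. By induction on $t$, the tables with equality affinely span $\mathbb R^m$. □

**Theorem 13.** *Let $n\to\infty$, and let $k=k(n)\ge2$ satisfy $\log k=o(n)$. Then*
$$\mu(n,k)=(nk)^{(1+o(1))n},\qquad s(n,k)=(nk)^{(1+o(1))n}.$$
*For fixed $k$ both quantities are within a factor $2^{O(n)}$ of $n^n$.*

*Proof.* A full-dimensional polytope $P\subset\mathbb R^D$ with integer vertices has at most $(D+1)!\operatorname{vol}P$ facets. Indeed, a triangulation on its vertices has at most $D!\operatorname{vol}P$ simplices, and each has $D+1$ facets.

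The extreme rays of $K(c)$ correspond to the facets of the dual cone, which is generated by $(1,-x,0)$ for $x\in c$, by $(-1,x,-1)$ for $x\in M\setminus c$, and by $(0,0,1)$. These correspond to the facets through the origin of the convex hull of the origin and the generators. Therefore
$$\mu(n,k)\le s(n,k)\le4\,(n+3)!\,(2k)^n.$$

For the lower bound put $L=\log^2n+\log k=o(n)$, and note that $\log^2(nk)/\log k\le2L$. By Lemmas 11 and 12, there is an absolute constant $C$ such that $\mu(n,k)$ is at least (9) whenever $rd+CdL\le n$. Let $d\to\infty$ so slowly that $d\le\log n$ and $dL=o(n)$, and take the largest such $r$. Then $rd=(1-o(1))n$, and the logarithm of (9) is at least
$$rd\log(r/e)+r(d-2)(\log k-1)=(1-o(1))\,n\log(nk).$$
For fixed $k$ take $d=2$ instead. Then $r=n/2-O(\log^2n)$ and $(r!)^2\ge n^n2^{-O(n)}$. □

A *bounded knapsack polytope* is a polytope $\operatorname{Conv}\{x\in E_k^n\mid ax\le a_0\}$, where $a$ is a nonnegative integer vector.

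**Corollary 14.** *Under the assumptions of Theorem 13, the largest number of facets of a bounded knapsack polytope is $(nk)^{(1+o(1))n}$. The same formula holds for arbitrary polytopes with vertices in $E_k^n$. For $k=2$ both maxima are within a factor $2^{O(n)}$ of $n^n$.*

*Proof.* After reflecting coordinates, the polytope $\operatorname{Conv}(M\setminus c)$ of Lemma 11 is a bounded knapsack polytope. So the lower bounds just proved apply to its facets. The volume argument gives the upper bound $(n+1)!\,k^n$ for every polytope with vertices in $E_k^n$. A polytope of smaller dimension is first projected injectively onto a coordinate subspace of its own dimension. □

## 7 Related Results and Open Problems

Earlier work on cones of threshold inequalities concerns their facets, that is, teaching sets. For fixed $n$ the order $\log^{n-2}k$ is due to [16, 5]. For $k=2$ the average number of facets is studied in [1]. The lower bound in Theorem 8 applies also to learning with membership queries. For a large fixed $k$ it improves exponentially on the bound $2^n$ recorded in [16].

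Bounds on the number of vertices of integer hulls are surveyed in [17], and edges of corner polyhedra are treated in [4]. The incomparability argument in Theorem 8 goes back to Shevchenko [15] and to Hayes and Larman [8]. The descent through subspaces in Lemma 5 follows the idea of Lenstra [11], and the norm in Lemma 4 is a form of the classical Macbeath region. The choice of $\varphi$ in Lemma 9 is Voronoi's argument for the existence of perfect forms.

Bárány and Pór [3] showed that random $0/1$-polytopes can have superexponentially many facets. Their bound was raised to $(\Omega(n/\log n))^{n/2}$ in [7]. The factor $r!$ in Lemma 12 comes from Edmonds' greedy description [6] of a submodular function, here a concave function of cardinality. We recall this device being used, with the value of the function written in binary, to give general $0/1$-polytopes with $n^{(1-o(1))n}$ facets. We cannot supply the reference, and we claim no priority for that consequence. What Sect. 6 adds is that a single inequality suffices, that the factor $k^{(1-o(1))n}$ is attained at the same time, and that the facets give extreme separators.

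We have not removed the $\varepsilon$ from Theorem 10 for $n\ge4$, and we do not know whether $\mu(n,k)/\log^{n-2}k$ is bounded.

The hypothesis of Theorem 13 is close to necessary. An extreme ray is determined by $n+1$ facets of $K(c)$, so Theorem 8 gives $s(n,k)\le(O(\log k))^{n^2}$. This is $k^{o(n)}$ as soon as $\log k/(n\log n)\to\infty$. It remains open to describe the passage between the regimes of Theorems 13 and 10.
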